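\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathrm{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\A}{\mathcal{A}}

\title{A Projection Proof of the Oracle Properties of\\ Propensity Score Adapted Covariate Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Zhou and Jia that propensity score adapted covariate selection retains confounders and outcome predictors, discards instrumental and spurious covariates, and has a normal limit, whether or not the outcome model is linear. We compare the penalized objective at its minimizer with its values at two orthogonal projections. By Pythagoras' theorem, the first comparison gives the exact zeros and the second gives equivalence to the oracle least-squares estimator. The proof uses no epi-convergence, no Karush--Kuhn--Tucker conditions and no preliminary rate for a penalized estimator. We state the regularity conditions explicitly, and obtain the limiting covariance and the limiting selected set along the way.
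\end{abstract}

\section{Introduction}
\noindent An estimate of the average treatment effect based on the propensity score (Rosenbaum and Rubin, 1983)\cite{RR} depends on which covariates enter that score. Confounders are needed to remove bias. Two other kinds of covariates affect precision, as the simulations of Brookhart et al. (2006)\cite{Brookhart} illustrate:
\begin{itemize}
\item Instrumental variables predict only the treatment, and adjusting for them tends to increase the variance.
\item Outcome predictors predict only the outcome, and adjusting for them tends to decrease it.
\end{itemize}

Shortreed and Ertefaie (2017)\cite{SE} used the adaptive lasso of Zou (2006)\cite{Zou} to separate these groups, with penalty weights taken from an outcome model. Lu et al. (2012)\cite{Lu} studied the adaptive lasso under misspecification. Zhou and Jia (2021)\cite{ZJ} introduced propensity score adapted covariate selection (PACS), which runs an inverse probability weighted adaptive lasso in each treatment arm. Their Theorem 1 establishes its oracle properties without a correct outcome model. Their proof follows Zou's. It finds the limit of a localized objective, which is infinite off a subspace, and passes to minimizers by the epi-convergence theory of Geyer (1994)\cite{Geyer} and Knight and Fu (2000)\cite{KF}. A second argument, based on the Karush--Kuhn--Tucker (KKT) conditions, then gives the exact zeros. Other proofs of oracle properties, such as those of Fan and Li (2001)\cite{FL}, Wang and Leng (2007)\cite{WL} and Zou and Zhang (2009)\cite{ZZ}, avoid epi-convergence, but first bound the error of a penalized estimator and then analyze optimality conditions.

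Here the whole analysis of the penalized problem is replaced by two inequalities in Euclidean space (Lemma \ref{lem}). Probability is needed only for unpenalized weighted least squares, where the law of large numbers and the central limit theorem suffice. No result about the lasso is invoked.

Section 2 gives the setting and the idea of the proof. Section 3 defines PACS and states the theorem. Section 4 examines the regularity conditions and compares the proof with earlier ones, and Section 5 concludes. The complete proof is in the Appendix.

\section{Background on Causal Inference and Variable Selection}

\subsection{Causal Inference}
\noindent Let $D\in\{0,1\}$ be the treatment, $Y^T$ and $Y^C$ the potential outcomes, and $\X=(X_1,\dots,X_p)^\top$ the vector of all candidate covariates, with $p$ fixed. The data are $n$ independent copies of $(Y,D,\X)$, where $Y=DY^T+(1-D)Y^C$. We write $\pi(\X)=\Prob(D=1\mid\X)$ for the propensity score, $g\in\{T,C\}$ for an arm, and $|\cdot|$ for the usual Euclidean norm.

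The indices $1,\dots,p$ are partitioned into confounders $\mathcal U$, outcome predictors $\mathcal C$, instrumental variables $\mathcal I$ and spurious covariates $\mathcal S$. The target set is $\A=\mathcal U\cup\mathcal C$, and its complement $\A^c=\mathcal I\cup\mathcal S$ is nonempty. The following assumptions come from Sections 2.1 and 3 of \cite{ZJ}.

\begin{assumption}\label{a1}
$\X_{\mathcal I}\perp\X_\A$ and $\X_{\mathcal S}\perp\X_\A$.
\end{assumption}
\begin{assumption}[Exclusion Restriction]\label{a2}
$\X_{\mathcal I}\perp Y^g$ and $\X_{\mathcal S}\perp Y^g$ for $g=T,C$.
\end{assumption}
\begin{assumption}[Ignorability]\label{a3}
$(Y^T,Y^C)\perp D\mid\X$, and $0<\pi(\X)<1$ almost surely.
\end{assumption}

Put $\Z=(1,\X^\top)^\top$ and $\theta=(\eta,\beta^\top)^\top$, with the intercept $\eta$ as coordinate $0$. The least false parameter and its residual are
\[
\theta^{g*}=\argmin_\theta \E\big[(Y^g-\Z^\top\theta)^2\big],\qquad \varepsilon^g=Y^g-\Z^\top\theta^{g*}.
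\]
Under the moment conditions of Section 3.3 these are well defined, $\E[\varepsilon^g\Z]=0$, and the slope part of $\theta^{g*}$ is $\beta^{g*}=\Cov(\X,\X)^{-1}\Cov(\X,Y^g)$. The regression $\E[Y^g\mid\X]$ need not be linear.

\subsection{Variable Selection}
\noindent Up to a constant, a least-squares loss is the squared distance $\|\theta-\tilde\theta\|^2$ to its minimizer $\tilde\theta$, in the inner product given by the Gram matrix. Let $V$ be the subspace of vectors having the desired zeros. To show that a penalized minimizer $\hat\theta$ lies in $V$, one may compare it with a point $v\in V$. The losses differ by
\[
\|\hat\theta-\tilde\theta\|^2-\|v-\tilde\theta\|^2=\|\hat\theta-v\|^2+2\langle\hat\theta-v,\,v-\tilde\theta\rangle .
\]

The obvious choice of $v$ erases the unwanted coordinates of $\hat\theta$. The cross term then contains the error in the remaining coordinates, so a rate for $\hat\theta$ has to be proved first. We take instead $v=\Pi\hat\theta$, the orthogonal projection onto $V$ in the Gram inner product. Now $\hat\theta-v$ is orthogonal to $V$, so in the cross term $v-\tilde\theta$ can be replaced by $\Pi\tilde\theta-\tilde\theta$, which does not involve $\hat\theta$. The projection also moves the coordinates we wish to keep, but this costs little because the adaptive penalty on them is small.

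\section{The PACS Procedure and Its Oracle Properties}
\noindent We recall the two steps of the procedure of Zhou and Jia (2021)\cite{ZJ}, in a notation that covers both arms.

\subsection{Step 1: Fit the Propensity Score Model}
\noindent A parametric model $\pi(\X;\alpha)$, with $\pi(\X)=\pi(\X;\alpha_0)$, is fitted by a $\sqrt n$-consistent estimator $\hat\alpha$. Logistic maximum likelihood is the main example. The inverse probability weights are
\[
w^T(\alpha)=\frac{D}{\pi(\X;\alpha)},\qquad w^C(\alpha)=\frac{1-D}{1-\pi(\X;\alpha)} .
\]

\subsection{Step 2: Weighted Adaptive Lasso}
\noindent Let $L^g(\theta)=\sum_{i=1}^n w_i^g(\hat\alpha)(Y_i-\Z_i^\top\theta)^2$. For $\lambda_n>0$ and $\gamma>0$, define
\begin{equation}\label{pacs}
\tilde\theta^g=\argmin_\theta L^g(\theta),\qquad
\hat\theta^g=\argmin_\theta\Big\{L^g(\theta)+\lambda_n\sum_{j=1}^p|\tilde\beta^g_j|^{-\gamma}|\beta_j|\Big\},
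\end{equation}
and denote their slope parts by $\tilde\beta^g$ and $\hat\beta^g$. PACS selects $X_j$ when $\hat\beta^T_j\hat\beta^C_j\neq0$.

We use the conventions $0^{-\gamma}=\infty$ and $\infty\cdot0=0$. Both minimizers exist when the weighted Gram matrix is positive definite. This will be seen to have probability tending to one, and otherwise they may be defined arbitrarily.

\subsection{Oracle Properties}
\noindent The next condition, for $g=T$ and $g=C$ respectively, is Condition 1 and Condition 2 of \cite{ZJ}.

\begin{condition}[Linear Association for $Y^g$]\label{la}
No coordinate of $\Cov(\X_\A,\X_\A)^{-1}\Cov(\X_\A,Y^g)$ is zero.
\end{condition}

The theorem in \cite{ZJ} is stated under ``mild regularity conditions'' that are not listed. We take them to be the following, which correspond to the matrix inversion, the Taylor expansion and the normal limit used in the original proof. Section 4.1 discusses them.

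\begin{assumption}[Regularity]\label{a4}
For each arm $g$ under consideration:
\begin{itemize}
\item[(i)] $\X$, $Y^g$ and $w^g(\alpha_0)\varepsilon^g\Z$ are square integrable, and $\Cov(\X,\X)$ is invertible.
\item[(ii)] The map $\alpha\mapsto\pi(\X;\alpha)\in(0,1)$ is continuously differentiable on a ball $B$ centered at $\alpha_0$, and $K^g=\sup_{\alpha\in B}|\nabla w^g(\alpha)|$ satisfies $\E\big[K^g|\Z|(|\Z|+|\varepsilon^g|)\big]<\infty$.
\item[(iii)] $\hat\alpha-\alpha_0=n^{-1}\sum_{i=1}^n\psi(Y_i,D_i,\X_i)+o_p(n^{-1/2})$, where $\E[\psi]=0$ and $\E|\psi|^2<\infty$.
\end{itemize}
\end{assumption}

\begin{theorem}[Zhou and Jia, 2021]\label{thm}
Let Assumptions \ref{a1}--\ref{a4} hold, and let $\gamma>0$, $\lambda_n/\sqrt n\to0$ and $\lambda_nn^{(\gamma-1)/2}\to\infty$. For either arm $g$, Condition \ref{la} for $Y^g$ implies:
\begin{itemize}
\item[1.] $\Prob(\hat\beta^g_j\neq0\text{ for all }j\in\A)\to1$.
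\item[2.] $\Prob(\hat\beta^g_j=0\text{ for all }j\in\A^c)\to1$.
\item[3.] $\sqrt n(\hat\beta^g-\beta^{g*})$ converges in distribution to a centered normal vector, whose coordinates in $\A^c$ are zero.
\end{itemize}
When Condition \ref{la} holds in both arms, it follows that:
\begin{itemize}
\item[4.] $\Prob(\hat\beta^T_j\hat\beta^C_j\neq0\text{ for all }j\in\A)\to1$.
\item[5.] $\Prob(\hat\beta^T_j\hat\beta^C_j=0\text{ for all }j\in\A^c)\to1$.
\end{itemize}
\end{theorem}
\noindent(See the Appendix for the proof.)

\begin{remark}\label{rem}
The proof gives slightly more. Condition \ref{la} is needed only for assertions 1 and 4: with or without it, $\hat\beta^g$ and $\beta^{g*}$ have the same support with probability tending to one. Assumption \ref{a4}(iii) is needed only for assertion 3, since $\sqrt n$-consistency of $\hat\alpha$ suffices for the rest. The limiting covariance is given in \eqref{limit}.
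\end{remark}

\section{Examples and Comparisons}
\noindent Nothing in this section is used in the proof.

\subsection{Choice of Regularity Conditions}
\noindent Assumption \ref{a4} does not require the propensity score to be bounded away from $0$ and $1$. In the logistic model,
\[
w^T(\alpha)=D(1+e^{-\X^\top\alpha}),\qquad w^C(\alpha)=(1-D)(1+e^{\X^\top\alpha}),
\]
so $w^g(\alpha_0)\le1+e^{t|\X|}$ and $K^g\le|\X|e^{t|\X|}$ for a constant $t$. Suppose that $|\X|$ has all exponential moments, that $\Cov(\X,\X)$ is invertible, and that $Y^g$ has a moment of some order above two. Then (i) and (ii) follow from H\"older's inequality. Part (iii) is the classical expansion of the maximum likelihood estimator, with $\psi=\E[\pi(1-\pi)\X\X^\top]^{-1}\X(D-\pi)$; see van der Vaart (1998)\cite[Chapter 5]{vdV}. This covers the Gaussian designs in Section 4 of \cite{ZJ}.

Assertion 3 does need a hypothesis, such as (iii), on the joint behavior of $\hat\alpha$ and the sample. Asymptotic normality of $\hat\alpha$ alone is not enough, as the following artificial example shows. Let
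\[
\X\sim\mathcal N(0,I_2),\qquad \pi(\X;\alpha)=(1+e^{-\alpha X_1})^{-1},\qquad \alpha_0=1,\qquad Y^T=Y^C=X_1+X_1^2-1,
\]
with $X_1$ a confounder and $X_2$ spurious. Then $\beta^{T*}=(1,0)^\top$ and $\varepsilon^T=X_1^2-1$. By the symmetry $X_1\mapsto-X_1$,
\[
\E[\varepsilon^TX_1\nabla w^T(1)]=-\E[(1-\pi)(X_1^4-X_1^2)]=-1 .
\]
For any $\sqrt n$-consistent $\hat\alpha$, equations \eqref{expand} and \eqref{equiv} below therefore give
\[
\sqrt n(\hat\beta^T_1-1)=\xi_n-\sqrt n(\hat\alpha-1)+o_p(1),\qquad \xi_n=n^{-1/2}\sum_{i=1}^n w_i^T(1)(X_{i1}^3-X_{i1}),
\]
and $\xi_n$ has a nondegenerate centered normal limit $\xi$. Define $\hat\alpha$ by letting $\sqrt n(\hat\alpha-1)$ equal $\xi_n$ if $|\xi_n|\le1$, and $-\xi_n$ otherwise. This $\hat\alpha$ is asymptotically normal, but $\sqrt n(\hat\beta^T_1-1)$ has the non-normal limit $2\xi\mathbf 1\{|\xi|>1\}$.

\subsection{Comparison with Earlier Proofs}
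\noindent Steps 1 and 2 of the Appendix identify $\beta^{g*}$ and expand the weighted averages. They follow Zhou and Jia (2021)\cite{ZJ}, with the remainder estimate supplied. Each of the approaches below would need these two steps in order to apply to PACS. They differ in how they treat the penalty.
\begin{itemize}
\item Zou (2006)\cite{Zou} and Zhou and Jia (2021)\cite{ZJ} compute the limit of the objective and apply a theorem on convergence of minimizers. They then bound the gradient at the estimator and use the KKT conditions.
\item Fan and Li (2001)\cite{FL} and Wang and Leng (2007)\cite{WL} prove a rate for the penalized estimator, use it to control the derivatives in the inactive coordinates, and solve the stationarity equations in the active ones. Amann and Schneider (2018)\cite{AS} also deduce selection consistency from a rate.
\item Zou and Zhang (2009)\cite{ZZ} introduce a second penalized estimator on the true support, bound its error, check that it satisfies the KKT conditions of the full problem, and then find its limit.
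\item Arguments based on irrepresentable conditions, as in Zhao and Yu (2006)\cite{ZY} and van de Geer et al. (2011)\cite{GBZ}, solve the active block of the KKT system, substitute it into the inactive block, and bound the resulting terms.
\end{itemize}
Lemma \ref{lem} obtains both the zeros and the distance to the oracle estimator from three values of the objective. It involves no derivative, subgradient or sign pattern, and it does not use convexity of the penalty.

Its ingredients have precedents. Regarding a penalized estimator as a function of an initial one, through a quadratic distance, is the viewpoint of \cite{WL} and of Quaini and Trojani (2022)\cite{QT}. Comparing a minimizer with its nearest feasible point is the usual proof of the exact penalty principle; see Clarke (1983)\cite[Proposition 2.4.3]{Clarke} and Burke (1991)\cite{Burke}. Clarke's version assumes a Lipschitz objective, and for our quadratic loss orthogonality takes the place of that assumption. The projection is also a geometric counterpart of the block elimination in \cite{ZY,GBZ}. Our second comparison is the argument of \cite[(6.1)--(6.3)]{ZZ}, carried out inside a subspace. What we add is the use of the Gram projection of the estimator as a competitor, which lets these elementary comparisons prove the whole theorem.

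\section{Discussion}
\noindent The oracle properties of PACS come down to the sizes of three numbers, all measured in the Gram norm. The slope $a$ of the penalty on the active coordinates tends to zero. The rate $b$ at which the rest of the penalty grows away from the oracle subspace tends to infinity. The distance $\delta$ from the unpenalized estimator to that subspace is bounded in probability. In any sample with $b>a+2\delta$, the penalized estimator lies in the subspace, within distance $a$ of the oracle estimator.

Remark \ref{rem} also describes what happens when linear association fails. With probability tending to one, PACS selects exactly those $j\in\A$ with $\beta_j^{T*}\beta_j^{C*}\neq0$. As in \cite{ZJ}, all limits concern a fixed distribution and a fixed $p$. They should not be read as uniform statements, for the reasons given by Leeb and P\"otscher (2008)\cite{LP}.

\section{Appendix}

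\begin{lemma}\label{lem}
In a finite-dimensional real inner product space, let $\Pi$ be the orthogonal projection onto a subspace $V$. Fix a point $z$, and let
\[
F(\theta)=\|\theta-z\|^2+f(\theta)+h(\theta).
\]
Suppose that $f$ is $a$-Lipschitz, that $h=0$ on $V$, and that $h(\theta)\ge b\|\theta-\Pi\theta\|$ for all $\theta$, where $h$ and $b$ may take the value $+\infty$. If $b>a+2\|z-\Pi z\|$, then every minimizer $\hat\theta$ of $F$ satisfies
\[
\hat\theta\in V\qquad\text{and}\qquad\|\hat\theta-\Pi z\|\le a .
\]
\end{lemma}

\begin{proof}
Put $d=\|\hat\theta-\Pi\hat\theta\|$, $\delta=\|z-\Pi z\|$ and $r=\|\Pi\hat\theta-\Pi z\|$. By Pythagoras' theorem and the triangle inequality in $V^\perp$, we have $\|\Pi\hat\theta-z\|^2=r^2+\delta^2$ and $\|\hat\theta-z\|^2\ge r^2+(d-\delta)^2$. Hence
\[
0\ge F(\hat\theta)-F(\Pi\hat\theta)\ge(b-a-2\delta)\,d .
\]
This forces $d=0$, that is, $\hat\theta=\Pi\hat\theta\in V$. Then
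\[
0\ge F(\hat\theta)-F(\Pi z)\ge r^2-ar,
\]
so $r\le a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Fix an arm $g$ and drop it from the notation, except in $Y^g$. Write $w=w(\alpha_0)$, $\hat w=w(\hat\alpha)$ and $\dot w=\nabla w(\alpha_0)$, and let $\En$ denote the sample average. Set
\[
J=\{0\}\cup\{j:\beta_j^*\neq0\},\qquad V=\{\theta\in\mathbb R^{p+1}:\theta_j=0\text{ for }j\notin J\},
\]
so that $\theta^*\in V$. Steps 1--3 use Assumption \ref{a4}(iii) only through $\hat\alpha-\alpha_0=O_p(n^{-1/2})$.

\medskip
\noindent\emph{Step 1: The least false parameter.} By Assumptions \ref{a1} and \ref{a2}, $\X_{\A^c}$ is uncorrelated with $\X_\A$ and with $Y^g$. Therefore
\[
\beta^*_{\A^c}=0,\qquad \beta^*_\A=\Cov(\X_\A,\X_\A)^{-1}\Cov(\X_\A,Y^g).
\]
Thus $J\subseteq\{0\}\cup\A$, with equality exactly when Condition \ref{la} holds.

\medskip
\noindent\emph{Step 2: Least squares without a penalty.} For any entry $H$ of $\Z\Z^\top$ or $\varepsilon\Z$,
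\begin{equation}\label{expand}
\En[\hat wH]=\En[wH]+\E[H\dot w]^\top(\hat\alpha-\alpha_0)+o_p(n^{-1/2}).
\end{equation}
Indeed, for small $t>0$ let $R_t=\sup_{|\alpha-\alpha_0|\le t}|\nabla w(\alpha)-\dot w|\le2K$. When $|\hat\alpha-\alpha_0|\le t$, the mean value theorem bounds the remainder in \eqref{expand} by
\[
|\hat\alpha-\alpha_0|\,\Big(\big|\En[H\dot w]-\E[H\dot w]\big|+\En[R_t|H|]\Big).
\]
The second factor tends to $\E[R_t|H|]$ by the law of large numbers, and this tends to $0$ as $t\downarrow0$ by dominated convergence.

Assumption \ref{a3} gives $\E[w\mid\X,Y^g]=1$, so $\E[wH]=\E[H]$. In particular, $w\varepsilon\Z$ has mean zero. From \eqref{expand} and Assumption \ref{a4}(i),
\[
\G_n:=\En[\hat w\Z\Z^\top]\to_p\G:=\E[\Z\Z^\top],\qquad \s_n:=\En[\hat w\varepsilon\Z]=O_p(n^{-1/2}).
\]
Since $\G$ is positive definite, there are constants $c_1,c_2>0$ such that the eigenvalues of $\G_n$ lie in $[c_1^2,c_2^2]$ with probability tending to one. We work on this event.

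Let $\theta^\circ$ be the oracle estimator, which minimizes $L$ over $V$. Since $Y=Y^g=\Z^\top\theta^*+\varepsilon$ whenever $\hat w\neq0$, the normal equations give
\begin{equation}\label{ls}
\tilde\theta-\theta^*=\G_n^{-1}\s_n=O_p(n^{-1/2}),\qquad(\theta^\circ-\theta^*)_J=(\G_{n,JJ})^{-1}\s_{n,J}.
\end{equation}

\medskip
\noindent\emph{Step 3: The penalty.} Give $\mathbb R^{p+1}$ the inner product $\langle u,v\rangle=n\,u^\top\G_nv$. Then
\[
c_1\sqrt n\,|\theta|\le\|\theta\|\le c_2\sqrt n\,|\theta|,\qquad L(\theta)=L(\tilde\theta)+\|\theta-\tilde\theta\|^2,
\]
and so $\theta^\circ=\Pi\tilde\theta$. Split the penalty in \eqref{pacs} as $f+h$, where $f$ collects the terms with $j\in J$ and $h$ collects the rest. Clearly $h=0$ on $V$. Erasing the coordinates of $\theta$ outside $J$ gives a point of $V$, so $\|\theta-\Pi\theta\|\le c_2\sqrt n\sum_{j\notin J}|\theta_j|$. Hence $f$ and $h$ are as in Lemma \ref{lem}, with
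\[
a=\frac{\lambda_n}{c_1\sqrt n}\sum_{j\in J\setminus\{0\}}|\tilde\beta_j|^{-\gamma},\qquad
b=\frac{\lambda_n}{c_2\sqrt n}\min_{j\notin J}|\tilde\beta_j|^{-\gamma}=\frac{\lambda_nn^{(\gamma-1)/2}}{c_2\max_{j\notin J}|\sqrt n\,\tilde\beta_j|^{\gamma}} .
\]
By \eqref{ls} and the hypotheses on $\lambda_n$, we have $a\to_p0$ and $b\to_p\infty$. Also $\|\tilde\theta-\Pi\tilde\theta\|\le\|\tilde\theta-\theta^*\|=O_p(1)$, because $\theta^*\in V$. So with probability tending to one the lemma applies with $z=\tilde\theta$, and gives $\hat\theta\in V$ and $\sqrt n\,|\hat\theta-\theta^\circ|\le a/c_1$. In view of \eqref{ls},
\begin{equation}\label{equiv}
\Prob(\hat\theta\in V)\to1,\qquad\sqrt n(\hat\theta-\theta^*)_J=(\G_{JJ})^{-1}\sqrt n\,\s_{n,J}+o_p(1).
\end{equation}

\medskip
\noindent\emph{Step 4: Conclusion.} By \eqref{equiv}, $\hat\beta$ is consistent and, with probability tending to one, vanishes wherever $\beta^*$ does. The two vectors therefore have the same support with probability tending to one. With Step 1 this proves assertions 1 and 2. Intersecting the events for the two arms proves assertions 4 and 5.

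Finally, \eqref{expand} and Assumption \ref{a4}(iii) give $\s_n=\En[\varphi]+o_p(n^{-1/2})$, where
\[
\varphi=w\varepsilon\Z+\E[\varepsilon\Z\dot w^\top]\,\psi
\]
is centered and square integrable. By \eqref{equiv} and the central limit theorem,
\begin{equation}\label{limit}
\sqrt n(\hat\theta-\theta^*)_J\to_d\mathcal N\big(0,\ (\G_{JJ})^{-1}\E[\varphi_J\varphi_J^\top](\G_{JJ})^{-1}\big).
\end{equation}
The coordinates of $\hat\theta-\theta^*$ outside $J$ are zero with probability tending to one. Dropping the intercept proves assertion 3.
\end{proof}

\end{document}
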